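# HÖLDER AND LIPSCHITZ EXTENSION THEOREMS FOR LIPSCHITZ CONTINUOUS MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping in a variational inequality is often given only on the feasible set $C$. We ask how regularly a monotone Lipschitz mapping on $C$ can be extended to the whole Hilbert space without losing monotonicity. For a proper closed convex set with more than one point, in dimension at least two, every such mapping has a monotone $\alpha$-Hölder extension if and only if $C$ is uniformly convex of power type $1/\alpha$. Among these sets, balls attain the exponent $1/2$ and none exceeds it. For an individual mapping on an arbitrary set, we use resistor–capacitor networks to characterize the existence of a monotone extension with a prescribed Lipschitz constant. This yields the asymptotically best extension constant for strongly monotone mappings.

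## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space. A mapping $A$ from a subset of $H$ into $H$ is *monotone* when
$$\langle Ax-Ay,x-y\rangle\ge0$$
on its domain. It is *$\mu$-strongly monotone* if the right side can be replaced by $\mu\|x-y\|^2$, and *$\beta$-inverse strongly monotone* if it can be replaced by $\beta\|Ax-Ay\|^2$, where $\mu,\beta>0$. For $T:H\to H$ put
$$\omega_T(t)=\sup\{\|Tx-Ty\|:\|x-y\|\le t\}.$$
We call $T$ *$\alpha$-Hölder* if $\omega_T(t)=O(t^\alpha)$ as $t\downarrow0$. For $\alpha=1$ this is Lipschitz continuity.

Given a closed convex set $C$ and $A:C\to H$, the variational inequality problem asks for $x^*\in C$ such that
$$\langle Ax^*,z-x^*\rangle\ge0\qquad(z\in C).\tag{1.1}$$
Takahashi and Toyoda [10] approximated solutions of (1.1) that are fixed by a nonexpansive mapping $S:C\to C$, assuming $A$ inverse strongly monotone. Wang and Xu [12] treated monotone Lipschitz $A$ with the iteration
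$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C\big(y_n-\lambda_n(Ay_n-Ax_n)\big).\end{cases}\tag{1.2}$$
The second projection keeps the iterates in the set where the data are defined. The underlying method of Tseng [11] needs no such projection when $A$ is monotone and Lipschitz on all of $H$.

Two of these classes of mappings always extend to $H$. Kirszbraun's theorem [7] extends a nonexpansive mapping to a nonexpansive mapping on $H$. Applied to $I-2\beta A$, it also extends a $\beta$-inverse strongly monotone mapping within its class. This leaves the mapping $A$ in (1.2).

*For which sets $C$ does every monotone Lipschitz $A:C\to H$ have a monotone Lipschitz extension to $H$? When this fails, how much regularity can be kept?*

The obvious candidate $AP_C$ need not be monotone. Ryu, Taylor, Bergeling and Giselsson [9] found a monotone Lipschitz mapping on three points that has no monotone extension with the same Lipschitz constant. As noted in [6], this failure can make computer-assisted bounds for extragradient methods non-tight. Rubbens, Hendrickx and Taylor [8] developed an iterative procedure for strengthening necessary extension conditions and applied it to this class. Drori [4] found a related failure, again with the constant fixed, for smooth convex functions on open convex sets. To our knowledge, the question above, with a convex domain and any loss of constants allowed, has not been studied.

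We answer it on the whole Hölder scale. If $\dim H\ge2$ and $C$ is neither a point nor $H$, the exponent $\alpha$ can be guaranteed exactly when $C$ is uniformly convex of power type $1/\alpha$. Lipschitz extension therefore fails on every such set, including balls.

We then determine exactly which individual mappings have a monotone $L$-Lipschitz extension. The criterion is an infinite family of explicit inequalities in the given values alone. As an application, a $\mu$-strongly monotone $\kappa$-Lipschitz mapping on any set has a monotone extension with Lipschitz constant $\kappa^2/(4\mu)+24\mu$. Kirszbraun's theorem, applied through inverse strong monotonicity, gives $\kappa^2/\mu$. The coefficient $1/4$ is optimal in dimension at least two.

Section 2 collects the tools. Section 3 treats Hölder extensions, and Section 4 treats Lipschitz extensions.

## 2. PRELIMINARIES AND NOTATION

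For a nonempty closed convex set $K$, we write $P_K$ for the metric projection and
$$N_K(a)=\{w:\langle w,c-a\rangle\le0\ \text{for all }c\in K\}$$
for the normal cone at $a\in K$. Both $P_K$ and $I-P_K$ are nonexpansive, $P_K$ and $N_K$ are monotone, and $x-P_Kx\in N_K(P_Kx)$.

If $K\ne H$, the *depth* of $z\in K$ is $\rho_K(z)=\operatorname{dist}(z,H\setminus K)$. The closed ball with centre $z$ and radius $\rho_K(z)$ lies in $K$. Consequently,
$$\langle w,a-c\rangle\ge2\|w\|\,\rho_K\Big(\frac{a+c}2\Big)\qquad(a,c\in K,\ w\in N_K(a)).\tag{2.1}$$

For a mapping $F$ defined on a segment $[a,b]$, set
$$D_F=\frac{Fa+Fb}2-F\Big(\frac{a+b}2\Big),\qquad \sigma_F=\frac14\langle Fa-Fb,a-b\rangle .$$
Both quantities are linear in $F$ and vanish on constant mappings. The next lemma is a quantitative form of the three-point obstruction in [9].

**Lemma 2.1.** *If $T:H\to H$ is monotone, then on every segment*
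$$\|D_T\|\le\omega_T(t)+\sigma_T/t\qquad(t>0).$$

*Proof.* We may assume $D_T\neq0$. Let $z=(a+b)/2$ and $w=tD_T/\|D_T\|$. Averaging the monotonicity inequalities for the pairs $(z+w,a)$ and $(z+w,b)$ gives
$$0\le\langle T(z+w)-Tz-D_T,w\rangle+\sigma_T\le t\,\omega_T(t)-t\|D_T\|+\sigma_T.\qquad\blacksquare$$

**Definition 2.2.** The *modulus of convexity* of a closed convex set $C\ne H$ is the nondecreasing function
$$\delta_C(r)=\inf\{\rho_C(z):z\pm re\in C,\ \|e\|=1\},$$
where $\inf\emptyset=\infty$. The set is *uniformly convex of power type $p$* if there is $\gamma>0$ with $\delta_C(r)\ge\gamma r^p$ for all $r>0$.

The following facts are known; see Balashov and Repovš [1]. We include a short proof.

**Lemma 2.3.** *Let $\dim H\ge2$, let $C\ne H$ be closed and convex with more than one point, and let $p\ge1$. If $\liminf_{r\downarrow0}\delta_C(r)/r^p>0$, then $p\ge2$, and $C$ is bounded and uniformly convex of power type $p$.*

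*Proof.* We first show that $\delta_C(r)\ge\delta>0$ implies
$$\operatorname{diam}C\le2\max\{r,8r^2/\delta\}.\tag{2.2}$$
Otherwise $z\pm\ell e\in C$ for some $z$, some unit vector $e$ and some $\ell\ge\max\{r,8r^2/\delta\}$. Take a unit vector $u\perp e$, let $J=\lfloor\ell/r\rfloor$, and put
$$g_j=\sup\{t:z+jre+tu\in C\}\ge0\qquad(|j|\le J).$$

If some $g_j$ is infinite, then $u$ is a recession direction of $C$ and $g_0=\infty$. If all are finite, the points $z+(j\pm1)re+g_{j\pm1}u$ lie in $C$ and are at least $2r$ apart. Hence
$$g_j\ge\tfrac12(g_{j-1}+g_{j+1})+\delta\qquad(|j|<J).$$
The sequence $g_j+\delta j^2$ is then concave, so $g_0\ge\delta J^2\ge\delta\ell^2/(4r^2)\ge2\ell$.

Applying this to $u$ and $-u$ gives $z\pm2\ell u\in C$. Exchanging $e$ and $u$ repeatedly shows that $C$ contains the lines $z+\mathbb Re$ and $z+\mathbb Ru$. Since $u\perp e$ was arbitrary, $C=H$. This contradiction proves (2.2).

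By hypothesis, (2.2) applies with $\delta=\gamma r^p$ for some $\gamma>0$ and all small $r$. Thus $C$ is bounded, and $p<2$ would force $\operatorname{diam}C=0$. Finally, $\delta_C$ is nondecreasing and is infinite for large $r$. The bound $\delta_C(r)\ge\gamma r^p$ therefore holds for all $r$ after decreasing $\gamma$. $\blacksquare$

**Definition 2.4.** A *network* has vertices $1,\dots,N$, of which the first $n\ge1$ are *terminals* and the rest are *interior*. Each pair $j<k$ carries two weights $m_{jk},m'_{jk}>0$.

Let $M$ and $M'$ be the symmetric matrices with zero row sums and off-diagonal entries $-m_{jk}$ and $-m'_{jk}$. We index the terminal block by $1$ and the interior block by $0$. The blocks $M_{00}$ and $M'_{00}$ are positive definite. For $t>0$ or $t=i$, put $Z=M+tM'$ and define the *response matrix*
$$Y(t)=Z_{11}-Z_{10}Z_{00}^{-1}Z_{01}.$$
If $n=N$, then $Y(t)=Z$.

In electrical terms, $m_{jk}$ is a conductance and $m'_{jk}$ is a capacitance. The next lemma is classical in circuit theory; expansions of the form (2.3) go back to Foster [5].

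**Lemma 2.5.** *The matrix $Y(t)$ is symmetric with zero row sums. Moreover:*

(1) *for $t>0$, its off-diagonal entries are nonpositive;*

(2) *there are finitely many numbers $\theta_\nu\ge0$ and real positive semidefinite matrices $B_\nu,B_\infty$ such that*
$$Y(t)=tB_\infty+\sum_\nu\frac t{t+\theta_\nu}B_\nu.\tag{2.3}$$

*Proof.* Symmetry is clear, and $Z\mathbf1=0$ gives $Y(t)\mathbf1=0$. For $t>0$, eliminate the interior vertices one at a time. Eliminating $v$ replaces the positive weights $y_{jk}$ by $y_{jk}+y_{jv}y_{kv}/\sum_{l\ne v}y_{lv}$. This proves (1), and shows that $Y(t)$ is positive semidefinite for $t>0$.

For (2), choose a real matrix $W$ with $W^TM'_{00}W=I$ and $W^TM_{00}W=\operatorname{diag}(\theta_\nu)_{\nu\ge1}$, where $\theta_\nu>0$. The columns $b_\nu(t)$ of $Z_{10}W$ are affine in $t$, and
$$Y(t)=Z_{11}-\sum_{\nu\ge1}\frac{b_\nu(t)b_\nu(t)^T}{t+\theta_\nu}.$$
Partial fractions give
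$$Y(t)=B_0+tB_\infty+\sum_{\nu\ge1}\frac t{t+\theta_\nu}B_\nu,\qquad B_\nu=\frac{b_\nu(-\theta_\nu)b_\nu(-\theta_\nu)^T}{\theta_\nu}.$$
The matrices $B_0=\lim_{t\downarrow0}Y(t)$ and $B_\infty=\lim_{t\to\infty}Y(t)/t$ are positive semidefinite. Setting $\theta_0=0$ gives (2.3). $\blacksquare$

We fix three further conventions.

- For a given pair $x,y$, we write $\Delta x=x-y$ and $\Delta F=Fx-Fy$.
- The inner product is extended to $H+iH$ as a complex *bilinear* form, without conjugation.
- For a symmetric matrix $B$ and tuples of vectors $\xi,\eta$, we put $B[\xi,\eta]=\sum_{j,k}B_{jk}\langle\xi_j,\eta_k\rangle$ and $B[\xi]=B[\xi,\xi]$.

When $B$ has zero row sums,
$$B[\xi,\eta]=-\sum_{j<k}B_{jk}\langle\xi_j-\xi_k,\eta_j-\eta_k\rangle.\tag{2.4}$$

## 3. HÖLDER EXTENSION THEOREM

We begin with two mappings that detect a shallow chord of a closed convex set $C\neq H$. Suppose that
$$z\pm re\in C,\qquad\|e\|=1,\qquad\rho_C(z)<\delta\le r/16.$$
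Separate from $C$ an exterior point within distance $\delta$ of $z$. This gives a unit vector $v$ for which the affine function
$$h(x)=\sup_{c\in C}\langle v,c\rangle-\langle v,x\rangle$$
satisfies $h(z)\le\delta$. Clearly $h\ge0$ on $C$. For $x\in C$ let $s(x)=\langle e,x-z\rangle-r/2$, and define
$$F^+x=\min\{s(x)_+,h(x)\}\,e+\big(s(x)-h(x)\big)_+\,v,\tag{3.1}$$
where $s_+=\max\{s,0\}$. Define $F^-$ in the same way with $-e$ in place of $e$.

**Lemma 3.1.** *The mappings $F^\pm$ have the following properties.*

(1) *They are monotone and $3$-Lipschitz on $C$.*

(2) *On each subset of $C$ of diameter at most $r$, one of them vanishes identically.*

(3) *On the segment $[z,z\pm re]$ we have $\|D_{F^\pm}\|\ge r/8$ and $\sigma_{F^\pm}\le r\delta$.*

*Proof.* (1) The two coefficients in (3.1) are $1$-Lipschitz and $2$-Lipschitz. Also, $\langle\Delta F^+,\Delta x\rangle$ is the monotonicity expression of the planar mapping
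$$(s,h)\mapsto\big(\min\{s_+,h\},-(s-h)_+\big),\qquad h\ge0.$$
This mapping is continuous. On the sectors $s\le0$, $0\le s\le h$ and $s\ge h$, it equals $(0,0)$, $(s,0)$ and $(h,h-s)$ respectively. Each of these linear mappings is monotone, so subdividing segments proves monotonicity on the half-plane. The same argument applies to $F^-$.

(2) The mapping $F^\pm$ vanishes wherever $\pm\langle e,x-z\rangle\le r/2$.

(3) We treat $F^+$. Since $h\ge0$ at $z\pm re$, we have $|\langle v,e\rangle|\le\delta/r$, and $h(b)\le2\delta$ at $b=z+re$. The mapping $F^+$ vanishes at $z$ and at the midpoint of $[z,b]$, while
$$F^+b=h(b)e+(r/2-h(b))v.$$
Thus $\|F^+b\|\ge r/2-4\delta\ge r/4$ and $\langle F^+b,e\rangle\le5\delta/2$. Both bounds follow. $\blacksquare$

We can now identify the regularity that each set allows.

**Theorem 3.2.** *Let $C\subset H$ be closed and convex, and let $0<\alpha\le1$. Assume that*

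(a) $\dim H\ge2$;

(b) *$C\ne H$ and $C$ has more than one point.*

*Then the following are equivalent.*

(i) *Every monotone Lipschitz mapping $A:C\to H$ has a monotone $\alpha$-Hölder extension $T:H\to H$.*

(ii) *$C$ is uniformly convex of power type $1/\alpha$.*

*Both statements fail when $\alpha>1/2$.*

*Proof.* Put $p=1/\alpha$. The last assertion follows from the equivalence and Lemma 2.3.

**(i) ⇒ (ii).** Suppose that (ii) fails. By Lemma 2.3 there are chords $I_k=[z_k-r_ke_k,z_k+r_ke_k]\subset C$, with $\|e_k\|=1$, and numbers $\delta_k>\rho_C(z_k)$ such that
$$r_k\to0,\qquad\delta_k^\alpha/r_k\to0.$$
Discarding finitely many terms, we may assume $16\delta_k\le r_k\le1$. Let $F_k^\pm$ be the mappings (3.1) attached to $I_k$.

We select a subsequence on which earlier mappings vanish on later chords. Start with $c_1=1$ and $\mathcal N_0=\mathbb N$. Given $c_j>0$ and an infinite set $\mathcal N_{j-1}$, choose $k_j\in\mathcal N_{j-1}$ with
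$$j\,\delta_{k_j}^\alpha\le c_jr_{k_j}.\tag{3.2}$$
All but finitely many $I_k$ have length at most $r_{k_j}$. By Lemma 3.1(2), one of $F_{k_j}^\pm$ vanishes on $I_k$ for every $k$ in an infinite set $\mathcal N_j\subset\mathcal N_{j-1}\cap(k_j,\infty)$. Call this mapping $A_j$, and put $c_{j+1}=c_j\delta_{k_j}/2$.

Since $c_{l+1}\le c_l/32$ for all $l$,
$$3\sum_{l>j}c_l\le2c_j\delta_{k_j}.\tag{3.3}$$
Fix $x_0\in C$ and define
$$Ax=\sum_{j\ge1}c_j(A_jx-A_jx_0).\tag{3.4}$$
By Lemma 3.1(1), $A$ is monotone and Lipschitz.

Fix $j$ and write $c=c_j$, $r=r_{k_j}$, $\delta=\delta_{k_j}$. Consider the half of $I_{k_j}$ associated with $A_j$ in Lemma 3.1(3); it has length $r$. The terms of (3.4) before the $j$th are constant there. By (3.3), the later terms have a $2c\delta$-Lipschitz sum. They therefore change $D_A$ by at most $c\delta r$ in norm, and $\sigma_A$ by at most $c\delta r^2/2$. It follows that
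$$\|D_A\|\ge cr/8-c\delta r\ge cr/16,\qquad\sigma_A\le2cr\delta.$$

Let $T:H\to H$ be any monotone extension of $A$. Lemma 2.1 with $t=64\delta$, followed by (3.2), gives
$$\omega_T(64\delta_{k_j})\ge\frac{c_jr_{k_j}}{32}\ge\frac j{32}\,\delta_{k_j}^\alpha .$$
Since $\delta_{k_j}\to0$, the mapping $T$ is not $\alpha$-Hölder. Hence (i) fails.

**(ii) ⇒ (i).** By Lemma 2.3, $p\ge2$. Let $A$ be monotone and $\kappa$-Lipschitz, and put $w=I-P_C$ and $d(x)=\|w(x)\|$. Since $\Delta x=\Delta P_C+\Delta w$,
$$\langle\Delta(AP_C),\Delta x\rangle\ge-\kappa\|\Delta x\|\,\|\Delta w\|.\tag{3.5}$$
We compensate for this defect by a monotone mapping that vanishes on $C$.

*Step 1: outer approximations of $C$.* By (ii) and (2.1), there is $R_0\ge1$ such that
$$\langle v,a-c\rangle\ge\|a-c\|^p/R_0$$
whenever $a,c\in C$ and $v\in N_C(a)$ is a unit vector. For $0<r\le1$ put $R=R_0r^{2\alpha-1}$, so that $R\ge1\ge r$. Let $C_r$ be the intersection, over all such pairs $(a,v)$, of the closed balls with centre $a-Rv$ and radius $R+r$.

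We claim that $C\subset C_r$. For $c\in C$ and $\ell=\|c-a\|$,
$$\|c-a+Rv\|^2\le R^2+\ell^2-2r^{2\alpha-1}\ell^p.$$
If $\ell\le r^\alpha$, then $\ell^2\le Rr$. If $\ell\ge r^\alpha$, then $\ell^2\le r^{2\alpha-1}\ell^p$. In both cases the right side is at most $(R+r)^2$, which proves the claim.

Put $w_r=I-P_{C_r}$. For $x\notin C$, the pair $a=P_Cx$, $v=w(x)/d(x)$ defines a ball whose centre is at distance $R+d(x)$ from $x$. Together with $C\subset C_r$, this gives
$$d(x)-r\le\|w_r(x)\|\le d(x).\tag{3.6}$$

By the parallelogram law, the midpoint of $a,c\in C_r$ has depth at least $\|a-c\|^2/(8(R+r))$ in each of the balls. Its depth in $C_r$ is therefore at least $\|a-c\|^2/(16R)$.

Suppose that $d(x),d(y)>2r$. Then $\|w_r(x)\|,\|w_r(y)\|>r$. Applying (2.1) at $P_{C_r}x$ and at $P_{C_r}y$, we obtain
$$\langle\Delta w_r,\Delta x\rangle\ge\|\Delta w_r\|^2+\frac r{4R}\|\Delta P_{C_r}\|^2\ge\frac r{8R}\|\Delta x\|^2.\tag{3.7}$$

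*Step 2: the extension.* Let $\Pi$ be the projection onto the closed unit ball, and define
$$G_rx=r^\alpha\Big(\Pi\frac{w_r(x)}{8r}+\Pi\frac{w(x)}{8r}\Big).$$
This mapping vanishes on $C$. It is also monotone. Indeed, $g(x)=\Pi(w(x)/(8r))$ belongs to $N_C(P_Cx)$, so both terms in
$$\langle\Delta g,\Delta x\rangle=\langle\Delta g,\Delta P_C\rangle+\langle\Delta g,\Delta w\rangle$$
are nonnegative. The same reasoning applies to $w_r$.

Set
$$G=w_1+\sum_{k\ge0}G_{2^{-k}},\qquad T=AP_C+12R_0\kappa\,G.\tag{3.8}$$
The series converges uniformly, and $T=A$ on $C$. Furthermore,
$$\|\Delta G_r\|\le r^\alpha\min\{4,\|\Delta x\|/(4r)\}.$$
Split the sum over $r=2^{-k}$ at $r=\|\Delta x\|$. Because $0<\alpha<1$, both geometric sums are $O(\|\Delta x\|^\alpha)$. The mappings $AP_C$ and $w_1$ are Lipschitz, so $T$ is $\alpha$-Hölder.

*Step 3: monotonicity.* The complement of $C$ is covered by the open sets
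$$U_\infty=\{d>2\},\qquad U_r=\{2r<d<8r\}\quad(r=2^{-k},\ k\ge0).$$
On $U_r$, (3.6) shows that $\Pi$ leaves both of its arguments in $G_r$ unchanged. All summands of $G$ are monotone. For $x,y\in U_r$, (3.7) and the arithmetic–geometric mean inequality thus give
$$\langle\Delta G,\Delta x\rangle\ge\frac{r^{1-\alpha}}{64R_0}\|\Delta x\|^2+\frac{r^{\alpha-1}}8\|\Delta w\|^2\ge\frac{\|\Delta x\|\,\|\Delta w\|}{12R_0}.$$
For $x,y\in U_\infty$, the same final bound follows from (3.7) with $r=1$ and from $\|\Delta w\|\le\|\Delta x\|$. By (3.5), $T$ is monotone on each of these open sets.

Now let $x,y\in H$ be arbitrary. The function
$$\varphi(t)=\langle T(y+t\Delta x),\Delta x\rangle,\qquad0\le t\le1,$$
is continuous. It is nondecreasing on the closed, possibly empty, interval where $y+t\Delta x\in C$. It is locally nondecreasing on the complement, which consists of at most two intervals. Hence $\varphi(1)\ge\varphi(0)$, and $T$ is monotone. $\blacksquare$

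**Corollary 3.3.** *Let $C\subset H$ be nonempty, closed and convex. Every monotone Lipschitz mapping $C\to H$ has a monotone Lipschitz extension to $H$ if and only if $C=H$, $C$ is a point, or $\dim H\le1$.*

*Proof.* In these three cases $AP_C$ is such an extension. In all others, Theorem 3.2 applies with $\alpha=1$. $\blacksquare$

**Remark 3.4.** Let $\dim H\ge2$. The unit ball has $\delta_C(r)=1-\sqrt{1-r^2}$ for $r\le1$, so its best exponent is exactly $1/2$. For half-spaces, orthants and nontrivial simplices, $\delta_C$ vanishes near zero, and no Hölder exponent can be guaranteed.

The mapping (3.4) vanishes at $x_0$, so its variational inequality is solvable. Thus, on every set satisfying (a) and (b), the convergence theorems of [12] cover mappings that are not restrictions of any monotone Lipschitz mapping on $H$.

## 4. LIPSCHITZ EXTENSION THEOREM

We turn to a single mapping $A:E\to H$, where $E\subset H$ need not be convex. For $L>0$ define
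$$q_L(x,y)=L^2\|x-y\|^2-\|Ax-Ay\|^2+2iL\langle Ax-Ay,x-y\rangle.$$
The mapping $A$ is monotone and $L$-Lipschitz exactly when $q_L$ takes values in the closed first quadrant.

For a network, let $\hat y_{jk}=-Y(i)_{jk}$ be the effective admittance between the terminals $j$ and $k$. The proof of the next theorem combines a separation argument of the kind used by Ball [2] for Lipschitz extension with the saddle structure of complex conductivity, as in Cherkaev and Gibiansky [3].

**Theorem 4.1.** *Let $E\subset H$ be nonempty, let $A:E\to H$, and let $L>0$. The following are equivalent.*

(i) *$A$ has a monotone $L$-Lipschitz extension to $H$.*

(ii) *For every $n$, every network with $n$ terminals and all $x_1,\dots,x_n\in E$,*
$$\operatorname{Im}\sum_{j<k\le n}\hat y_{jk}\,q_L(x_j,x_k)\ge0.\tag{4.1}$$

*Proof.* Both implications rest on one identity. Fix a network and points $x_1,\dots,x_n\in E$, and let $\mathcal I$ be the left side of (4.1). Put $u_j=Ax_j$ at the terminals, and let $x_j,u_j\in H$ be arbitrary for $j>n$. Define
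$$f_{jk}=2L\langle u_j-u_k,x_j-x_k\rangle,\qquad g_{jk}=L^2\|x_j-x_k\|^2-\|u_j-u_k\|^2,$$
$$\Phi=\sum_{j<k\le N}(m_{jk}f_{jk}+m'_{jk}g_{jk}).$$

Let $Z=M+iM'$ and $\zeta_j=Lx_j+iu_j$. Write $\zeta^1$ and $\zeta^0$ for the terminal and interior parts of $\zeta$. By (2.4),
$$\Phi=\operatorname{Im}Z[\zeta],\qquad\mathcal I=\operatorname{Im}Y(i)[\zeta^1].$$
The tuple $\hat\zeta=-Z_{00}^{-1}Z_{01}\zeta^1$ depends only on the network and the terminal data. Completing the square gives $Z[\zeta]=Y(i)[\zeta^1]+Z_{00}[\zeta^0-\hat\zeta]$. Writing $\zeta^0-\hat\zeta=\xi+i\eta$, we obtain
$$\Phi=\mathcal I+2M_{00}[\xi,\eta]+M'_{00}[\xi]-M'_{00}[\eta].\tag{4.2}$$

**(i) ⇒ (ii).** Let $T$ be the extension. For $j>n$, choose $x_j=\operatorname{Re}\hat\zeta_j/L$ and $u_j=Tx_j$. Then $\xi=0$ and all $f_{jk},g_{jk}$ are nonnegative. By (4.2), $\mathcal I\ge\Phi\ge0$.

**(ii) ⇒ (i).** Fix $x_1\in E$. Let $X=\{x_1,\dots,x_N\}\subset H$ be finite, numbered so that $X\cap E=\{x_1,\dots,x_n\}$. We seek $u=(u_j)_{j>n}$ making all $f_{jk}$ and $g_{jk}$ nonnegative.

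These functions of $u$ are concave and weakly upper semicontinuous. Let $\mathcal D$ be the set of real vectors lying coordinatewise below $(f_{jk}(u),g_{jk}(u))_{j<k}$ for some $u$. The set $\mathcal D$ is convex. It is closed by weak compactness, because lower bounds on the $g_{1k}$ confine $u$ to a bounded set.

Suppose that $0\notin\mathcal D$. Strict separation gives weights $m_{jk},m'_{jk}$ for which $\sup_u\Phi<0$. They are nonnegative, since $\mathcal D$ is closed under decreasing coordinates. Moreover,
$$f_{jk}+g_{jk}\le2L^2\|x_j-x_k\|^2.$$
We can therefore add a small positive number to every weight and keep $\sup_u\Phi<0$.

The weights now form a network. Choose $u_j=\operatorname{Im}\hat\zeta_j$ for $j>n$. Then $\eta=0$, and (4.2) gives $\Phi\ge\mathcal I\ge0$, a contradiction. Hence the required $u$ exists.

Finally, consider the product
$$\prod_{x\in H}\{u\in H:\|u-Ax_1\|\le L\|x-x_1\|\},$$
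which is compact when each factor has the weak topology. For each finite $X\ni x_1$, the elements that agree with $A$ on $X\cap E$ and are monotone and $L$-Lipschitz on $X$ form a nonempty closed set. These sets have the finite intersection property. Any point of their intersection is the desired extension. $\blacksquare$

Networks without interior vertices give only the pairwise conditions. Interior vertices can move $\hat y_{jk}$ out of the first quadrant, which produces the additional constraints. The expansion (2.3) allows us to verify all of them at once in the following case.

**Theorem 4.2.** *Let $0<\mu\le\kappa$.*

(i) *Every $\mu$-strongly monotone $\kappa$-Lipschitz mapping from a nonempty subset of $H$ into $H$ has a monotone extension to $H$ with Lipschitz constant at most*
$$\frac{\kappa^2}{4\mu}+24\mu.$$

(ii) *If $\dim H\ge2$, there is such a mapping on a line for which every monotone Lipschitz extension to $H$ has Lipschitz constant at least*
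$$\frac{\kappa^2}{4\mu}-\frac\mu4.$$

*Proof.* (i) By scaling we may take $\kappa=1$. Put $L=1/(4\mu)+24\mu$ and $\tau=L/(8\mu)$. Then
$$\tau\ge3,\qquad 2L\mu\tau-\frac\tau2=6L\mu\ge1.\tag{4.3}$$
Fix a network and terminal data $x=(x_j)$, $u=(Ax_j)$. By Lemma 2.5(1), (2.4) and the assumptions on $A$,
$$\mathcal J:=Y(1)[u-\mu x,x]+\mu\big(Y(\tau)[x]-Y(\tau)[u]\big)\ge0.$$
By Theorem 4.1 it suffices to prove $\mathcal I/(2L)-\mathcal J\ge0$, where $\mathcal I=\operatorname{Im}Y(i)[Lx+iu]$.

This difference is linear in $Y$, so we treat the terms of (2.3) separately. Since $i/(i+\theta)=(1+i\theta)/(1+\theta^2)$, a term $tB/(t+\theta)$ contributes
$$c_1B[x]+c_2B[x,u]+c_3B[u],\tag{4.4}$$
where
$$c_1=\frac{L\theta}{2(1+\theta^2)}-\frac{\mu(\tau-1)\theta}{(1+\theta)(\tau+\theta)},\qquad c_2=\frac{\theta(1-\theta)}{(1+\theta)(1+\theta^2)},$$
$$c_3=\frac{\mu\tau}{\tau+\theta}-\frac\theta{2L(1+\theta^2)}.$$
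From $\mu\tau=L/8$ and $(1+\theta)(\tau+\theta)\ge1+\theta^2$ we get
$$c_1\ge\frac{3L\theta}{8(1+\theta^2)}.$$
From (4.3) we get
$$c_3\ge\frac{(\tau/2+1)(1+\theta^2)-\theta(\tau+\theta)}{2L(\tau+\theta)(1+\theta^2)}\ge\frac{\tau(1-\theta)^2}{4L(\tau+\theta)(1+\theta^2)}.$$
Consequently $c_2^2\le4c_1c_3$ provided that $8\theta+8\theta^2/\tau\le3(1+\theta)^2$. This holds because $\tau\ge3$ and
$$3(1+\theta)^2-8\theta-\tfrac83\theta^2=\tfrac13(3-\theta)^2.$$

As $B$ is positive semidefinite, the Cauchy–Schwarz inequality shows that (4.4) is nonnegative. The remaining term $tB_\infty$ is the limit of $t(\theta B_\infty)/(t+\theta)$ as $\theta\to\infty$, so its contribution is also nonnegative.

(ii) Take orthonormal vectors $e,f$ and set
$$A(se)=\mu se+\sqrt{\kappa^2-\mu^2}\,|s|f\qquad(s\in\mathbb R).$$
This mapping is $\mu$-strongly monotone and $\kappa$-Lipschitz. On $[-e,e]$ it has $\|D_A\|=\sqrt{\kappa^2-\mu^2}$ and $\sigma_A=\mu$. If it has a monotone $L$-Lipschitz extension, Lemma 2.1 gives
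$$\sqrt{\kappa^2-\mu^2}\le\inf_{t>0}(Lt+\mu/t)=2\sqrt{L\mu},$$
which is the stated bound. $\blacksquare$

**Remark 4.3.** On a closed convex domain $C$, the elementary extension $AP_C+\frac{\kappa^2}{4\mu}(I-P_C)$ already attains the leading term in Theorem 4.2. The network criterion removes the convexity assumption, and so covers the finite data sets considered in [8, 9].

**Remark 4.4.** In infinite dimensions, the number of terminals in Theorem 4.1 cannot be bounded, even if a loss in the Lipschitz constant is allowed. Take an orthonormal sequence $f,e_1,e_2,\dots$, fix $k\ge1$, and put $A0=0$ and $Ae_j=f/\sqrt k$.

On $\{0\}\cup\{e_j:j\in J\}$ with $|J|\le k$, the mapping $A$ agrees with the skew linear contraction
$$x\mapsto\frac{\langle x,g\rangle f-\langle x,f\rangle g}{\sqrt k},\qquad g=\sum_{j\in J}e_j.$$
Thus (4.1) holds with $L=1$ for every network with at most $k$ terminals.

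However, any monotone extension $T$ satisfies $\langle T(tf)-f/\sqrt k,\,tf-e_j\rangle\ge0$. Letting $j\to\infty$ gives $\langle T(tf),f\rangle\ge1/\sqrt k$ for every $t>0$. Since $T0=0$, no monotone extension is continuous.
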